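\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\tr{{\rm tr}}
\def\HS{{\rm HS}}
\def\SO{{\rm SO}}
\def\eps{\varepsilon}

\title[A Sudakov theorem for spectra]{A Sudakov theorem for the whole spectrum\\ of weighted sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60B20, 60E15}
\keywords{Concentration of measure, Sudakov's typical distributions, random matrices with dependent entries, Hadamard product, maximal correlation}

\begin{document}

\begin{abstract}
Let $X$ be a symmetric random matrix with entries $\pm1$ and an arbitrary joint law, and let $\Theta$ be a fixed weight matrix, typical for the uniform measure on the Hilbert--Schmidt sphere. We show that each bounded measurable function of the standardized spectrum of $\Theta\circ X$ has, for most $\Theta$, asymptotically the same mean as for the GOE if and only if the correlations of $X$ along $4$-cycles vanish in mean square. In particular, $4$-wise independent fair signs suffice. For gaps and the largest eigenvalue, an anti-concentration condition on the law of $X$ is enough. These results rest on covariance bounds for two GOE matrices with arbitrary entrywise correlations $S_{ij}\in[-1,1]$. Up to an error $O(n^{-c})$, the covariance of bounded functions of their standardized spectra is at most $\max(|\tr(S/n)^3|,\tr(S/n)^4)$ times the product of the standard deviations, and this factor is optimal.
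\end{abstract}

\maketitle

\section{Introduction}

\subsection{Typical distributions}
Sudakov's theorem \cite{Sud78} says that generic weights can replace independence in the central limit theorem. If a random vector $X$ has weak pair correlations and $|X|$ is close to $\sqrt n$, then $\langle X,\theta\rangle$ is almost normal for most fixed unit vectors $\theta$. We refer to \cite{DF84} and the monograph \cite{BCG23} for the theory built on this fact.

G\"otze and Sambale \cite{GS24} proposed a matrix version, in which the weighted sum becomes the spectrum of a Hadamard product $\Theta\circ X=(\Theta_{ij}X_{ij})$. For $X$ with i.i.d.\ entries and weights generated by a Haar orthogonal matrix, they proved that the expected Stieltjes transform concentrates in $\Theta$ and is close to that of the semicircle law. A full analogue of Sudakov's theorem asks for two more things. It should dispense with independence. It should also describe the law of the spectrum, for which the Gaussian orthogonal ensemble (GOE) plays the role of the normal distribution.

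We prove such a theorem for matrices of signs, with weights drawn from the sphere as in Sudakov's work. It applies to every bounded measurable function of the standardized eigenvalues, however irregular, and its only hypothesis is a correlation condition of order four which is also necessary. For entries of varying modulus we obtain a more limited result on gaps and the largest eigenvalue. We do not treat the particular weight distribution of \cite{GS24}.

\subsection{Related work and overview}
Limiting eigenvalue densities of randomly signed structured matrices were computed in \cite{BLMST}. On the local scale, the closest result is the quenched universality theorem of Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES23}: for a typical fixed Wigner matrix $H$, a random scalar $x$ in $H+xA$ produces the universal bulk gap statistics. Their proof uses the independence of gaps for two values of $x$, which comes from small eigenvector overlaps and Dyson Brownian motion. Kolupaiev \cite{Kol25} proved independence of local bulk statistics for strongly correlated pairs, under an optimal condition which leaves each matrix a small independent component. Resampling of randomly chosen entries is studied in \cite{BLZ20}, and whole spectra are compared in \cite{CL26} after independent Gaussian noise has been added.

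Our problem leads to the pair $(G,S\circ G)$, where $G$ is a GOE matrix and $S$ is an arbitrary deterministic sign pattern. Each of these matrices determines the other, so there is no independent component, and the test functions depend on all eigenvalues at all scales. The sharp correlation bound which we obtain may be seen as a spectral counterpart of the maximal correlation formula for partial sums in \cite{DKS01}. The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:res} contains the setting and the results.
\item Section \ref{sec:meth} provides the tools, including a law of large numbers for the Hadamard product of two resolvents.
\item In Section \ref{sec:over} we determine, in operator norm, the matrix of weighted overlaps between two eigenbases. This is the main step. It uses concentration on products of special orthogonal groups.
\item Section \ref{sec:proofs} derives the correlation and concentration bounds.
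\end{itemize}
Two elementary computations are placed in the appendix.

The reduction to two copies of $X$ goes back to \cite{Sud78,DF84}. Deriving correlation inequalities from a heat flow which preserves symmetries, together with a pointwise bound for gradients, is the method of Carlen, Lieb and Loss \cite{CLL04}. Local laws and Dyson Brownian motion are needed only for Proposition \ref{prop:real}.

\textbf{Conventions.} The letters $c,C$ stand for positive absolute constants whose values may change, and subscripts indicate dependence on parameters. An event holds \emph{with overwhelming probability} if its complement has probability at most $Ce^{-n^c}$. We assume $n\ge3$, and in proofs that $n$ is large.

\section{General setting and results}\label{sec:res}

We equip the real symmetric $n\times n$ matrices with $\langle Y,Z\rangle=\tr(YZ)$. The corresponding norm is $\|\cdot\|_\HS$, and $\|\cdot\|$ is the operator norm. A GOE matrix $G$ has independent centered Gaussian entries $G_{ij}$, $i\le j$, of variance $(1+\delta_{ij})/n$. Let $\nu$ be the uniform probability measure on the sphere of symmetric matrices with $\|\Theta\|_\HS^2=n$.

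Given eigenvalues $\lambda_1\le\ldots\le\lambda_n$ with empirical mean $\bar\lambda$ and empirical variance $\sigma^2>0$, put $\lambda_k^*=(\lambda_k-\bar\lambda)/\sigma$. A \emph{spectral statistic} is any Borel function of $(\lambda_1^*,\ldots,\lambda_n^*)$ with values in $[-1,1]$, viewed as a function of the matrix. Standardization is needed because signs do not change $\|\Theta\circ X\|_\HS$, and the trace sees only the diagonal.

\subsection{Concentration around the GOE}
Let $X$ be a symmetric random matrix and $X'$ an independent copy. Set
\[
\Delta(X):=\frac1{n^4}\sum_{i,j,k,l=1}^n\big(\E X_{ij}X_{jk}X_{kl}X_{li}\big)^2=\E\,\tr\Big(\frac{X\circ X'}n\Big)^4.
\]
We call $X$ a \emph{sign matrix} if it is symmetric with entries $\pm1$. Then $1/n\le\Delta(X)\le1$, and $\Delta(X)\to0$ means that $X\circ X'$ is with high probability quasi-random in the sense of \cite{CGW89}.

\begin{theorem}\label{thm:Sud}
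\begin{enumerate}
\item For every random sign matrix $X$, every spectral statistic $F$ and all $t\ge0$,
\[
\nu\big(|\E_XF(\Theta\circ X)-\E F(G)|\ge t\big)\le2\exp\big\{-c\,\Delta(X)^{-c}\,t^{2/3}\big\}.
\]
\item Let $X_n$ be random $n\times n$ sign matrices. The convergence
\begin{equation}\label{eq:conv}
\E_XF_n(\Theta\circ X_n)-\E F_n(G)\to0\quad\text{in $\nu$-probability}
\end{equation}
holds for every sequence of spectral statistics $F_n$ if and only if $\Delta(X_n)\to0$.
\end{enumerate}
\end{theorem}

The exceptional set of weights must depend on $F$, since $X$ takes finitely many values. If $\Delta(X)\le C/n$, however, a union bound shows that most weights serve any prescribed family of $\exp(n^c)$ statistics, with accuracy $n^{-c}$. This covers the following cases.
\begin{itemize}
\item The entries are $4$-wise independent fair signs. Only terms with $i=k$ or $j=l$ contribute, so $\Delta\le2/n$. Such matrices can be generated from $O(\log n)$ random bits. If the signs are fully independent, $\Theta$ may be replaced by the non-negative weights $|\Theta_{ij}|$.
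\item $X_{ij}=\xi_{i+j}$ with independent fair signs $\xi_r$. Again $\Delta\le2/n$, although without weights even the semicircle law fails \cite{BDJ06}.
\item $X_{ij}=\chi(i+j+\omega)$, where $\chi$ is the Legendre symbol modulo a prime larger than $2n$, $\chi(0):=1$, and $\omega$ is a uniform residue. Weil's bound gives $\Delta\le C/n$.
\end{itemize}
Pair correlations alone cannot decide the matter. The matrix $X_{ij}=\xi_i\xi_j$ has pairwise independent entries above the diagonal, but the spectrum of $\Theta\circ X$ is not random.

\subsection{Local statistics}
Let $P_tF(A)=\E F(e^{-t}A+\sqrt{1-e^{-2t}}\,G)$ be the Ornstein--Uhlenbeck semigroup. Following \cite{BKS99}, we call a sequence of spectral statistics \emph{noise sensitive} if $\Var P_tF_n(G)\to0$ for every $t>0$. Compactly supported Lipschitz functions of the rescaled largest eigenvalue, of a rescaled gap, or of the rescaled smallest gap are of this kind (Lemma \ref{lem:ex}). For them, the correlations of $X$ need not vanish.

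\begin{theorem}\label{thm:loc}
Let $X_n$ be random sign matrices such that
\begin{equation}\label{eq:anti}
\lim_{\eps\to0}\limsup_{n\to\infty}\P\big(\|X_n\circ X_n'\|>(1-\eps)n\big)=0.
\end{equation}
Then \eqref{eq:conv} holds for every noise sensitive sequence $F_n$. In particular, the Kolmogorov distance between the law of $n^{2/3}(\lambda_n(\Theta\circ X_n)-2)$ for fixed $\Theta$ and the GOE Tracy--Widom law tends to zero in $\nu$-probability.
\end{theorem}

Condition \eqref{eq:anti} is an anti-concentration property. If a sign matrix $S$ has a unit eigenvector $x$ with eigenvalue $\lambda$, $|\lambda|>(1-\eps)n$, then $\|S-\lambda xx^T\|_\HS^2\le2\eps n^2$. So $S$ differs in at most $2\eps n^2$ entries from a matrix $\pm(\xi_i\xi_j)$ with $\xi_i=\pm1$. Counting such $S$ shows that \eqref{eq:anti} holds for \emph{every} law with $\max_Y\P(X_n=Y)\le e^{-an^2}$, where $a>0$ is fixed.

Under a polynomial bound on $\Delta$, the two classical local statistics can also be handled for entries of varying modulus.

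\begin{proposition}\label{prop:real}
Fix $K\ge1$ and $a>0$. Let $X_n$ be symmetric random matrices with $K^{-1}\le|X_{ij}|\le K$, $|X_{ii}|=1$ and $\sum_jX_{ij}^2=n$ for all $i$, and with $\Delta(X_n)\le n^{-a}$. Let $\varphi$ be bounded and Lipschitz. Then \eqref{eq:conv} holds for $F_n=\varphi(n^{2/3}(\lambda_n-2))$, and for $F_n=\varphi(n(\lambda_{k+1}-\lambda_k))$ with $an\le k\le(1-a)n$.
\end{proposition}

\subsection{The correlation of two spectra}
Let $S$ be a deterministic symmetric matrix with entries in $[-1,1]$. An \emph{$S$-pair} consists of two jointly Gaussian GOE matrices $A,B$ such that the vectors $(A_{ij},B_{ij})$, $i\le j$, are independent, with correlation coefficients $S_{ij}$. Put
\[
\Sigma:=S/n,\qquad\tau_j:=\tr\,\Sigma^j,\qquad\kappa(S):=\max(|\tau_3|,\tau_4).
\]
Since $\|\Sigma\|_\HS\le1$, we have $|\tau_j|\le\|\Sigma\|^{j-2}$ for $j\ge2$, and $\kappa(S)=\max_{j\ge3}|\tau_j|\le\sqrt{\tau_4}$.

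\begin{theorem}\label{thm:cor}
Let $(A,B)$ be an $S$-pair and let $F,F'$ be spectral statistics.
\begin{enumerate}
\item We have
\[
|\Cov(F(A),F'(B))|\le\kappa(S)\sqrt{\Var F(A)\,\Var F'(B)}+Cn^{-c}.
\]
\item The factor is optimal. For $\delta>0$ and $n\ge n_0(\delta)$ there is a spectral statistic $F$ with $\Var F(A)\ge c_\delta$ and $|\Cov(F(A),F(B))|\ge(\kappa(S)-\delta)\Var F(A)$.
\item For $\eps,\delta\in(0,1)$ there are $t_0>0$ and $n_0$, depending only on $\eps,\delta$, such that $n\ge n_0$ and $\|\Sigma\|\le1-\eps$ imply
\[
|\Cov(F(A),F'(B))|\le3\sqrt{\Var P_{t_0}F(G)}+\delta.
\]
\end{enumerate}
\end{theorem}

Thus no pair of spectral statistics with non-vanishing variances is asymptotically more correlated than the third or the fourth moments. For a sign matrix $S$, all events concerning the standardized spectra of $G$ and $S\circ G$ decouple if and only if $\|S\|=o(n)$. If $S$ is the adjacency matrix of a graph, (1) bounds the share of $\Var F(G)$ explained by the entries on that graph, in terms of its triangle and $4$-cycle densities.

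The geometric reason is the next theorem. Let $\rho$ be the semicircle law on $[-2,2]$, and define $\gamma_k\in[-2,2]$ by $\rho([-2,\gamma_k])=k/n$. The polynomials $q_j(2\cos\vartheta)=\sin(j\vartheta)/\sin\vartheta$, $j\ge1$, are orthonormal for $\rho$. Set $w_j:=n^{-1/2}(q_j(\gamma_k))_{k\le n}\in\R^n$.

\begin{theorem}\label{thm:over}
Let $(A,B)$ be an $S$-pair with $\|\Sigma\|\le1-\eps$, where $\eps\in(0,1)$ may depend on $n$. Let $u_k$ and $v_l$ be the ordered unit eigenvectors of $A$ and $B$, and put
\[
M_{kl}:=\langle u_ku_k^T,S\circ v_lv_l^T\rangle.
\]
Then, with overwhelming probability,
\[
\Big\|M-\sum_{j\ge1}\tau_jw_jw_j^T\Big\|\le C\eps^{-5}n^{-c}.
\]
\end{theorem}

\section{Methods of the proof}\label{sec:meth}

\subsection{The semicircle law}
The expected spectral distribution of $G$ is within $Cn^{-1/2}$ of $\rho$ in Kolmogorov distance \cite[Th.\ 8.2]{BS10}, and $\E\lambda_n(G)\le2$ \cite{DS01}. By Gaussian concentration, all $\lambda_k$ are within $n^{-1/4}$ of their means with overwhelming probability. Hence $|\rho([-2,\E\lambda_k])-k/n|\le Cn^{-1/4}$, and with overwhelming probability
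\begin{equation}\label{eq:rig}
\max_k|\lambda_k(G)-\gamma_k|\le Cn^{-1/6}.
\end{equation}
The Stieltjes transform $s(z)=\int(x-z)^{-1}d\rho$ satisfies $s+1/s=-z$ and
\begin{equation}\label{eq:coef}
\int\frac{q_j(x)}{x-z}\,d\rho(x)=(-1)^{j-1}s(z)^j.
\end{equation}
For $z=E+iv$ with $|E|\le4$ and $0<|v|\le1$ we have $|s(z)|\le1-c|v|$. If $|E|\le2$, then also $|\Im s(z)|\le C\sqrt{2-|E|+|v|}$; see \cite[Lem.\ 4.3]{EKYY13}.

On $[-2,2]$ we have $|q_j|\le j$ and $|q_j'|\le j^3$. The total variation of $q_jq_{j'}$ is at most $4(jj')^2$, so
\begin{equation}\label{eq:gram}
|\langle w_j,w_{j'}\rangle-\delta_{jj'}|\le4(jj')^2/n.
\end{equation}
The norm of $\sum_{j>J}\tau_jw_jw_j^T$ is at most that of the Gram matrix of the vectors $|\tau_j|^{1/2}w_j$, $j>J$. Consequently, if $\|\Sigma\|\le1-\eps$,
\begin{equation}\label{eq:tail}
\Big\|\sum_{j>J}\tau_jw_jw_j^T\Big\|\le\max_{j>J}|\tau_j|+\frac4n\sum_j|\tau_j|j^4\le\max_{j>J}|\tau_j|+\frac C{\eps^5n}.
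\end{equation}

\subsection{Concentration on orthogonal groups}
Let $O$ be Haar distributed on a product of groups $\SO(m_I)$ with all $m_I\ge m\ge3$, viewed as a block diagonal matrix. If $f$ is $L$-Lipschitz for $\|\cdot\|_\HS$, then by \cite[Th.\ 5.17]{Mec19}
\begin{equation}\label{eq:SO}
\P(|f(O)-\E f(O)|\ge r)\le2\exp\{-cmr^2/L^2\}.
\end{equation}

\begin{lemma}\label{lem:haar}
Let $V$ be Haar distributed on $\SO(n)$ and let $Y$ be a fixed symmetric matrix. Then $\|S\circ VYV^T\|\le C\|Y\|$ with probability at least $1-2e^{-n}$.
\end{lemma}

\begin{proof}
For a unit vector $x$ we have $x^T(S\circ VYV^T)x=\langle S\circ xx^T,VYV^T\rangle$. This is a $2\|Y\|$-Lipschitz function of $V$. Its mean $n^{-1}\tr Y\sum_iS_{ii}x_i^2$ has modulus at most $\|Y\|$. Apply \eqref{eq:SO} on a $1/4$-net of the unit sphere with at most $9^n$ points.
\end{proof}

\subsection{Hadamard products of resolvents}
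For an $S$-pair write $R=(A-z)^{-1}$, $R'=(B-z')^{-1}$, $s=s(z)$ and $s'=s(z')$.

\begin{lemma}\label{lem:res}
There is an absolute constant $c_1\in(0,1/40]$ with the following property. With overwhelming probability, for all $z,z'$ whose real parts lie in $[-4,4]$ and whose imaginary parts have moduli in $[n^{-c_1},1]$,
\begin{align}
\Big\|R\circ R'-\sum_{j\ge1}(ss')^j\Sigma^{j-1}\Big\|&\le Cn^{-1/5},\label{eq:resop}\\
\Big|\tr\big(\Sigma(R\circ R')\big)-\sum_{j\ge1}(ss')^j\tau_j\Big|&\le Cn^{-1/5}.\label{eq:restr}
\end{align}
\end{lemma}

\begin{proof}
By passing to a grid of mesh $n^{-2}$, it suffices to treat fixed $z,z'$. Let $v$ be the smaller of $|\Im z|,|\Im z'|$. The map $A\mapsto R$ is $v^{-2}$-Lipschitz for $\|\cdot\|_\HS$. By orthogonal invariance $\E R$ is a scalar matrix, and the scalar is $s+O(v^{-1}n^{-1/2})$. Hence the entries of $R-sI$, and likewise of $R'-s'I$, have sub-Gaussian norm at most $Cv^{-2}n^{-1/2}$.

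We first compute $T:=\E\,R\circ R'$. For $i\ne j$ we have $zR_{ij}=\sum_kA_{ik}R_{kj}$, and Gaussian integration by parts gives
\begin{align*}
zT_{ij}={}&-\E\,\frac{\tr R}nR_{ij}R'_{ij}-\frac1n\E(R^2)_{ij}R'_{ij}\\
&-\sum_k\Sigma_{ik}\E R_{kj}R'_{kj}R'_{ii}-\sum_k\Sigma_{ik}\E R_{kj}R'_{ik}R'_{ij}.
\end{align*}
Recall that $|\Sigma_{ik}|\le1/n$ and that rows of resolvents have Euclidean norm at most $1/v$. So the second and fourth terms are $O(v^{-C}n^{-3/2})$. Replacing $\tr R/n$ by $s$ and $R'_{ii}$ by $s'$ causes errors of the same order. On the diagonal, $T_{ii}=ss'+O(v^{-C}n^{-1/2})$ and $|(\Sigma T)_{ii}|\le v^{-2}/n$. As $z+s=-1/s$, we obtain
\[
T=ss'(I+\Sigma T)+\mathcal E,\qquad|\mathcal E_{ij}|\le Cv^{-C}n^{-1/2}(\delta_{ij}+1/n).
\]
The entries of $\Sigma^p$, $p\ge1$, are bounded by $1/n$, and $|ss'|\le1-cv$. Summing the Neumann series, we see that $T-\sum_j(ss')^j\Sigma^{j-1}$ obeys an entrywise bound of the same form. Thus \eqref{eq:resop} and \eqref{eq:restr} hold with $T$ in place of $R\circ R'$, if $c_1$ is small.

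It remains to bound the fluctuations. The trace in \eqref{eq:restr} is a $Cn^{-1/2}v^{-3}$-Lipschitz function of $(A,B)$, so Gaussian concentration proves \eqref{eq:restr}. For \eqref{eq:resop}, obtain $Y,Y'$ from $R-sI$ and $R'-s'I$ by projecting each entry onto the disc of radius $n^{-1/4}$. With overwhelming probability this changes no entry. For real unit vectors $x,y$, the function $x^T(Y\circ Y')y$ is $Cn^{-1/4}v^{-2}$-Lipschitz in $(A,B)$, because $\sum x_i^2y_j^2=1$. Gaussian concentration and a net of $9^{2n}$ pairs yield
\[
\|Y\circ Y'-\E\,Y\circ Y'\|\le Cn^{-1/4}v^{-2}
\]
with probability at least $1-Ce^{-n}$. When no entry is changed, $R\circ R'-Y\circ Y'$ is diagonal with entries $ss'+O(n^{-1/4})$. The complementary event contributes negligibly to the means. This proves \eqref{eq:resop}.
\end{proof}

\subsection{The Ornstein--Uhlenbeck semigroup}
The matrix $\sqrt{n/2}\,A$ is a standard Gaussian vector. Let $D=\sqrt{2/n}\,\nabla$ be the gradient in this variable, $D^*$ its adjoint, and $\mathcal L=-D^*D$ the generator of $P_t$. We abbreviate $|Du|=\|Du\|_\HS$. In an $S$-pair, $B-S\circ A$ is independent of $A$. Therefore, for smooth $u,v$ and a smooth vector field $W$, all of polynomial growth together with their derivatives,
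\begin{equation}\label{eq:ibp}
\E\,(D^*W)(A)u(A)v(B)=\E\langle W,Du\rangle(A)\,v(B)+\E\,u(A)\langle W(A),S\circ Dv(B)\rangle.
\end{equation}
The same holds with $A$ and $B$ exchanged. In particular,
\[
\mathcal D(u,v):=\E\langle Du(A),S\circ Dv(B)\rangle=-\E\,\mathcal Lu(A)\,v(B)=-\E\,u(A)\,\mathcal Lv(B).
\]
Let $F=\sum F_d$ and $F'=\sum F'_d$ be the Hermite expansions, and put $b_d=\E F_d(A)F'_d(B)$. By the last display, components of different degrees are uncorrelated, and
\begin{equation}\label{eq:herm}
\Cov(F(A),F'(B))=\sum_{d\ge1}b_d,\qquad\mathcal D(P_rF,P_tF')=\sum_{d\ge1}d\,e^{-d(r+t)}b_d.
\end{equation}
Irregular statistics will be controlled through the square functions
\[
\mathcal G_F^2=\int_0^\infty|DP_tF|^2dt,\qquad\mathcal H_F^2(A)=\int_0^\infty\langle A,\nabla P_tF(A)\rangle^2dt.
\]
Note that $\E\mathcal G_F^2=\frac12\Var F$. Parts (1)--(3) of the next lemma are classical \cite{Ste70,Mey76}.

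\begin{lemma}\label{lem:OU}
Let $F$ be measurable with $|F|\le1$, and let $p\ge2$. Then $|DP_tF|\le a_t:=(e^{2t}-1)^{-1/2}$, and:
\begin{enumerate}
\item $\|\sup_t|P_tF|\|_p\le\frac p{p-1}\|F\|_p$;
\item $\|\mathcal G_F\|_p\le C\sqrt p$;
\item $\|(\int_0^\infty|P_tF-P_{2t}F|^2\,dt/t)^{1/2}\|_4\le C$;
\item if $F(rA)=F(A)$ for all $r>0$, then $\|\mathcal H_F\|_p\le C\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In standard coordinates, $DP_tF(x)=a_t\E\,gF(e^{-t}x+\sqrt{1-e^{-2t}}g)$ with $g$ standard Gaussian. This gives the first bound.

Let $\xi_t$ be the stationary Ornstein--Uhlenbeck process. Then $P_tF(\xi_t)$ is a continuous reverse martingale, and its conditional expectation given $\xi_0$ is $P_{2t}F(\xi_0)$. Doob's inequality gives (1). The quadratic variation $V=2\int_0^\infty|DP_tF|^2(\xi_t)dt$ of this bounded martingale satisfies $\|V\|_p\le Cp$. Since $|DP_{2t}F|^2\le P_t|DP_tF|^2$, we have $\mathcal G_F^2(\xi_0)\le\E(V\mid\xi_0)$, which gives (2).

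By Cauchy--Schwarz, the integral in (3) is at most $\int_0^\infty t|\partial_tP_tF|^2dt$. For any symmetric diffusion semigroup, the square root of this quantity has $L^4$-norm at most $C\|F\|_4$ \cite[Ch.\ IV, Th.\ 10]{Ste70}.

For (4), apply the formula for $DP_t$ to a test function $\psi$:
\[
|\E\,\psi\,\mathcal LP_{2t}F|=|\E\langle DP_t\psi,DP_tF\rangle|\le a_t\|\psi\|_{p/(p-1)}\|\langle g,DP_tF\rangle\|_p\le\sqrt p\,a_t^2\|\psi\|_{p/(p-1)}.
\]
Hence $\|\mathcal LP_tF\|_p\le\sqrt p/(e^t-1)$. By scale invariance, $P_tF(A)=\E F(a_tA+G)$. Differentiating in $t$ gives $\langle A,\nabla P_tF\rangle=-(1-e^{-2t})\mathcal LP_tF$, whose $L^p$-norm is at most $2\sqrt p\,e^{-t}$. Now use Minkowski's inequality.
\end{proof}

\section{Weighted overlaps of two eigenbases}\label{sec:over}

We split vectors in $\R^n$ into block averages and oscillations within blocks. The averages are covered by Lemma \ref{lem:res}. For the oscillations, we rotate the eigenvectors of $A$ within each block. This preserves the law of the pair and hardly moves $B$, but it randomizes every oscillating function of $A$.

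\begin{proof}[Proof of Theorem \ref{thm:over}]
Divide $[-2,2]$ into $\lfloor n^{c_1/16}\rfloor$ intervals $I$ of equal length $\ell$, with midpoints $E_I$. We write $k\in I$ if $\gamma_k\in I$. The number of such indices is $m_I=n\rho(I)+O(1)$, and
\begin{equation}\label{eq:blocks}
m_I\ge cn\ell^{3/2}\ge n^{9/10},\qquad\ell\,\Im s(E_I+i\ell)\le Cm_I/n.
\end{equation}
Put $\Pi_I=\sum_{k\in I}u_ku_k^T$ and $\Pi'_I=\sum_{l\in I}v_lv_l^T$. Let $\pi$ be the orthogonal projection of $\R^n$ onto the vectors with sum zero on each block. Let $\Omega_0$ be the event that the bounds of Lemma \ref{lem:res} hold and that $A$ and $B$ satisfy \eqref{eq:rig}.

\emph{Step 1: block averages.} The kernel $\mathcal K(x,y)=\sum_j\tau_jq_j(x)q_j(y)$ is bounded and Lipschitz on $[-2,2]^2$, with constants at most $C\eps^{-5}$. The matrix $M^0:=\sum_j\tau_jw_jw_j^T$ has entries $\mathcal K(\gamma_k,\gamma_l)/n$.

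Let $f_I$ be the convolution of the indicator of $I$ with the Cauchy density of width $\ell^{16}$. It is an integral of imaginary parts of resolvent functions. So \eqref{eq:coef} and \eqref{eq:restr} give, on $\Omega_0$,
\[
\frac1n\langle f_I(A),S\circ f_J(B)\rangle=\iint\mathcal K(x,y)f_I(x)f_J(y)\,d\rho(x)d\rho(y)+O(n^{-1/5}).
\]
At distance more than $\ell^8$ from the endpoints of $I$, the function $f_I$ differs from $1_I$ by $O(\ell^8)$. By \eqref{eq:rig}, both $n^{-1/2}\|f_I(A)-\Pi_I\|_\HS$ and $\|f_I-1_I\|_{L^2(\rho)}$ are therefore $O(\ell^4)$, and likewise for $B$. The two bilinear forms above are bounded by $1$ in these norms. Hence
\[
\frac1n\sum_{k\in I,\,l\in J}M_{kl}=\frac1n\langle\Pi_I,S\circ\Pi'_J\rangle=\int_I\int_J\mathcal K\,d\rho\,d\rho+O(\ell^4).
\]
Dividing by $m_Im_J/n$ and using \eqref{eq:blocks}, we find that all entries of $(1-\pi)M(1-\pi)-M^0$ are $O(\eps^{-5}\ell/n)$. Thus
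\begin{equation}\label{eq:step1}
\|(1-\pi)M(1-\pi)-M^0\|\le C\eps^{-5}\ell.
\end{equation}

\emph{Step 2: a stable bound for the diagonal.} Put $\eta=\ell^{2/3}$ and
\[
Q_BZ=\int_0^\infty e^{-r}e^{irB/\eta}Ze^{-irB/\eta}dr.
\]
In the eigenbasis of $B$, with eigenvalues $\mu_l$, this operator multiplies the $(k,l)$ entry by $(1-i(\mu_k-\mu_l)/\eta)^{-1}$. Consequently, for symmetric $Z$ and $\hat B$,
\begin{gather}
\sum_l(v_l^TZv_l)^2\le\|Q_BZ\|_\HS^2\le\|Z\|_\HS^2,\label{eq:Q1}\\
\|Q_BZ-Q_{\hat B}Z\|_\HS\le2\eta^{-1}\|B-\hat B\|\,\|Z\|_\HS.\label{eq:Q2}
\end{gather}
Let $N_E=\Im(B-E-i\eta/2)^{-1}$, a positive definite matrix. The convolution of two Cauchy densities of width $\eta/2$ is the Cauchy density of width $\eta$. So $\|Q_BZ\|_\HS^2$ is an absolute constant times $\eta\int_\R\tr(ZN_EZN_E)dE$. On $\Omega_0$ we have $\|B\|\le3$, whence
\begin{equation}\label{eq:Q3}
\|Q_BZ\|_\HS^2\le C\eta\int_{-4}^4\tr(ZN_EZN_E)\,dE+C\eta^3\|Z\|_\HS^2.
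\end{equation}

On $\Omega_0$ we also have $\Pi_I\le2\ell\,\Im(A-E_I-i\ell)^{-1}$ as quadratic forms. By Schur's product theorem, this order is preserved under Hadamard multiplication by $N_E$. Apply \eqref{eq:resop} at $E_I\pm i\ell$ and $E\pm i\eta/2$, and use $|\Im(s^j)|\le j|\Im s|$. For $|E|\le4$ this gives
\begin{equation}\label{eq:schur}
\|\Pi_I\circ N_E\|\le2\ell\Big(\Im s(E_I+i\ell)\sum_{j\ge1}j\|\Sigma\|^{j-1}+Cn^{-1/5}\Big)\le\frac{Cm_I}{\eps^2n}.
\end{equation}

\emph{Step 3: rotating the blocks with $B$ frozen.} Write $A=U\Lambda U^T$, where $U$ is Haar distributed on $\SO(n)$ and independent of the diagonal matrix $\Lambda$ of ordered eigenvalues. Let $O$ be an independent Haar element of $\prod_I\SO(m_I)$. For $\phi\in\R^n$ set
\[
Y_\phi=UO\,\mathrm{diag}(\pi\phi)\,O^TU^T,\qquad f_\phi(O)=\|Q_B(S\circ Y_\phi)\|_\HS.
\]
In this step everything except $O$ is fixed, and $\Omega_0$ holds.

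The blocks of $Y_\phi$ are independent and centered. The traceless symmetric matrices on the range of $\Pi_I$ form an irreducible representation of $\SO(m_I)$, of dimension at least $m_I^2/2$. So each block has scalar covariance on that space. For every non-negative quadratic form $\beta$ on $\R^{n\times n}$, it follows that
\[
\E_O\beta(Y_\phi)\le\sum_I\frac{2|\phi_I|^2}{m_I^2}\sum_{k,l\in I}\beta(u_ku_l^T),
\]
where $\phi_I$ is the restriction of $\phi$ to the block $I$. Take $\beta(Y)=\tr((S\circ Y)^TN_E(S\circ Y)N_E)$. In coordinates, the inner sum equals
\[
\tr\big(S(\Pi_I\circ N_E)S(\Pi_I\circ N_E)\big)\le n^2\|\Pi_I\circ N_E\|^2.
\]
By \eqref{eq:Q3} and \eqref{eq:schur}, we conclude that $\E_Of_\phi\le C\eps^{-2}\sqrt\eta$ whenever $|\phi|\le1$.

We now make this uniform in $\phi$. The function $f_\phi$ is $4|\phi|_\infty$-Lipschitz in $O$. By \eqref{eq:SO} and \eqref{eq:blocks},
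\[
\P_O\big(f_\phi\ge\E_Of_\phi+n^{-1/10}\big)\le2\exp\{-cn^{7/10}|\phi|_\infty^{-2}\}.
\]
Every vector of the unit ball is the sum of two vectors of that ball, one with $|\phi|_\infty\le n^{-1/4}$ and one with at most $\sqrt n$ non-zero coordinates. These two classes have $1/n$-nets with at most $(3n)^n$ and $(3n^2)^{\sqrt n}$ points. The corresponding probabilities above are at most $2\exp(-cn^{6/5})$ and $2\exp(-cn^{7/10})$. Moreover, $\phi\mapsto f_\phi$ is a seminorm bounded by $|\phi|$. A union bound therefore gives, with overwhelming probability,
\begin{equation}\label{eq:step3}
\sup_{|\phi|\le1}f_\phi(O)\le C\eps^{-2}\sqrt\eta+Cn^{-1/10}.
\end{equation}

\emph{Step 4: letting $B$ follow.} Define
\[
\hat A=UO\Lambda O^TU^T,\qquad\hat B=B+S\circ(\hat A-A).
\]
Since $B-S\circ A$ is independent of $(U,\Lambda,O)$ and $UO$ is again Haar distributed, $(\hat A,\hat B)$ is an $S$-pair. Its overlap matrix $\hat M$ thus has the law of $M$.

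Let $\Lambda_0$ be the diagonal matrix equal to $E_I$ on the block $I$. It commutes with $O$, so
\[
\hat A-A=UO(\Lambda-\Lambda_0)(UO)^T-U(\Lambda-\Lambda_0)U^T.
\]
By \eqref{eq:rig}, $\|\Lambda-\Lambda_0\|\le\ell$ with overwhelming probability. Applying Lemma \ref{lem:haar} to each term, conditionally on $\Lambda$, gives $\|\hat B-B\|\le C\ell$ with overwhelming probability.

The coordinates of $\hat M^T\pi\phi$ are the diagonal entries of $S\circ Y_\phi$ in the eigenbasis of $\hat B$. By \eqref{eq:Q1} for $\hat B$, \eqref{eq:Q2} and \eqref{eq:step3}, for all $|\phi|\le1$,
\[
|\hat M^T\pi\phi|\le f_\phi(O)+C\ell/\eta\le C\eps^{-2}\ell^{1/3}.
\]
Hence $\|\pi M\|\le C\eps^{-2}\ell^{1/3}$ with overwhelming probability. Exchanging $A$ and $B$ gives the same bound for $\|M\pi\|$. Since $M=(1-\pi)M(1-\pi)+\pi M+(1-\pi)M\pi$, the theorem follows from \eqref{eq:step1}.
\end{proof}

\section{Proofs of the correlation and concentration bounds}\label{sec:proofs}

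Call a function \emph{invariant} if it is unchanged by orthogonal conjugation. The gradient of a smooth invariant function at $A$ commutes with $A$. Since GOE eigenvalues are almost surely simple, for smooth invariant $u,v$ we can write $Du(A)=\sum\phi_ku_ku_k^T$ and $Dv(B)=\sum\psi_lv_lv_l^T$. Then
\begin{equation}\label{eq:form}
\langle Du(A),S\circ Dv(B)\rangle=\phi^TM\psi,\qquad|\phi|=|Du(A)|,\quad|\psi|=|Dv(B)|.
\end{equation}
We always have $\|M\|\le1$. If $F$ is a spectral statistic, then $u=P_tF$ is smooth, invariant, and unchanged by adding multiples of the identity. The last property means that $\langle\phi,w_1\rangle=0$.

\begin{proof}[Proof of Theorem \ref{thm:cor} (1) and (2)]
Let $c_0$ be the exponent in Theorem \ref{thm:over}, and put $\eps=n^{-c_0/10}$. We claim that there is an event $\Omega$ of overwhelming probability on which, for all $t>0$, the functions $u=P_tF$ and $v=P_tF'$ satisfy
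\begin{equation}\label{eq:point}
|\phi^TM\psi|\le(\kappa(S)+Cn^{-c})|\phi||\psi|+\frac Cn|\langle A,\nabla u(A)\rangle|\,|\psi|.
\end{equation}
If $\|\Sigma\|>1-\eps$, this holds because $\kappa(S)\ge\|\Sigma\|^4\ge1-4\eps$. Otherwise apply Theorem \ref{thm:over}. The term $j=1$ vanishes, and the terms $j\ge3$ are bounded by \eqref{eq:tail}. For $j=2$ we have $q_2(x)=x$, so \eqref{eq:rig} gives
\[
|\langle\phi,w_2\rangle|\le\frac{\sqrt2}n|\langle A,\nabla u(A)\rangle|+Cn^{-1/6}|\phi|.
\]
This proves \eqref{eq:point}. Now put
\[
\Gamma:=\int_0^\infty\langle DP_tF(A),S\circ DP_tF'(B)\rangle\,dt.
\]
By Cauchy--Schwarz in $t$,
\[
|\Gamma|\le\big(\kappa(S)+Cn^{-c}+1_{\Omega^c}\big)\mathcal G_F(A)\mathcal G_{F'}(B)+\frac Cn\mathcal H_F(A)\mathcal G_{F'}(B).
\]
Lemma \ref{lem:OU} (2), (4) and H\"older's inequality therefore give, for a small absolute $c$,
\begin{equation}\label{eq:Gamma}
|\Gamma|\le\kappa(S)\mathcal G_F(A)\mathcal G_{F'}(B)+Z,\qquad\|Z\|_p\le Cp\,n^{-c}\quad\text{for }1\le p\le n^c.
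\end{equation}
By \eqref{eq:herm}, the covariance equals $2\E\Gamma$. Since $\E\mathcal G_F^2=\frac12\Var F$, (1) follows. For (2), take $F=F_{j,L}/L$ from Lemma \ref{lem:cyc}, with $j\in\{3,4\}$ such that $|\tau_j|=\kappa(S)$ and with $L$ large in terms of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Sud}]
By scale invariance we may replace $\Theta$ by $G$. Put $h(G)=\E_XF(G\circ X)-\E F(G)$. For fixed signs, $G\mapsto G\circ X$ is an isometry. Hence $\E h=0$ and $DP_th(G)=\E_X[X\circ DP_tF(G\circ X)]$. For fixed $X,X'$, the matrices $G\circ X$ and $G\circ X'$ form an $S$-pair with $S=X\circ X'$. Thus $\mathcal G_h^2=\E_{X,X'}\Gamma$, where $\Gamma$ is formed with $F'=F$.

Recall that $\E\kappa(X\circ X')\le\sqrt\Delta$ and $\Delta\ge1/n$. For $2\le p\le n^c$, \eqref{eq:Gamma}, Lemma \ref{lem:OU} (2) and Minkowski's inequality yield $\|\mathcal G_h^2\|_{p/2}\le Cp\Delta^c$. For even $p$, differentiating $\E(P_th)^p$ in $t$ and using Lemma \ref{lem:OU} (1) gives
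\[
\E h^p=p(p-1)\int_0^\infty\E(P_th)^{p-2}|DP_th|^2dt\le e\,p^2\|h\|_p^{p-2}\|\mathcal G_h^2\|_{p/2}.
\]
Therefore $\|h\|_p\le Cp^{3/2}\Delta^{c/2}$. For $p>n^c$ this bound is trivial, as $|h|\le2$. Markov's inequality with an optimized $p$ proves (1), and hence the sufficiency in (2).

Conversely, assume \eqref{eq:conv} for all sequences, and use Lemma \ref{lem:cyc}. For each fixed $L$, boundedness gives $\Var\,\E_XF_{4,L}(G\circ X_n)\to0$. The map $F\mapsto\E_XF(\,\cdot\circ X_n)$ is an $L^2$-contraction, so
\[
\limsup_n\Var\,\E_XC_4(G\circ X_n)\le C/L^2.
\]
This variance equals $8\Delta(X_n)+O(1/n)$. Letting $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cor} (3)]
Put $f_t=P_tF-P_{2t}F$ and $g_t=P_tF'$. By \eqref{eq:herm},
\[
\Cov(F(A),F'(B))=6\int_0^\infty\mathcal D(f_t,g_t)\,dt.
\]
The range $t\ge t_0$ contributes $\sum_{d\ge1}b_d(3e^{-2dt_0}-2e^{-3dt_0})$, whose modulus is at most $3\sqrt{\Var P_{t_0}F}$. We show that the range $t\le t_0\le1$ contributes little.

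Fix $J\ge3$. For $j\le J$ let $W_j(A)=n^{-1/2}q_j(A)$ and $\partial_ju=\langle Du,W_j\rangle$. If $u$ is invariant, so is $\partial_ju$. The quantities $\|W_j\|_\HS$ and $n\|DW_j\|$ are bounded by a polynomial in $\|A\|$ which depends only on $j$. Since the dimension is at most $n^2$,
\[
\E(D^*W_j)^2\le\E\|W_j\|_\HS^2+\E\|DW_j\|_\HS^2\le C_J.
\]
Below, $\zeta$ denotes non-negative random variables which do not depend on $t$ or on the functions involved. For fixed $J$ and $\eps$, all their moments tend to zero, uniformly in $S$. By Theorem \ref{thm:over}, \eqref{eq:rig}, \eqref{eq:gram} and \eqref{eq:tail}, smooth invariant functions $u=u(A)$ and $v=v(B)$ satisfy
\begin{gather}
\Big|\langle Du,S\circ Dv\rangle-\sum_{j\le J}\tau_j\,\partial_ju\,\partial_jv\Big|\le\big((1-\eps)^{J-1}+\zeta\big)|Du||Dv|,\label{eq:fin}\\
|\langle W_j(A),S\circ Dv\rangle-\tau_j\partial_jv|\le\zeta|Dv|,\qquad|\langle Du,S\circ W_j(B)\rangle-\tau_j\partial_ju|\le\zeta|Du|.\label{eq:mode}
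\end{gather}
On the exceptional event we have used $\|M\|\le1$ and the polynomial bounds above.

Apply \eqref{eq:fin} to $f_t,g_t$. The expected error, integrated in $t$, is at most $C(1-\eps)^{J-1}+o(1)$ by Lemma \ref{lem:OU} (2). The term $j=1$ vanishes. The term $j=2$ contributes $O(1/n)$ by Lemma \ref{lem:OU} (4).

Let $3\le j\le J$, so that $|\tau_j|\le1-\eps$. Write \eqref{eq:ibp} for $W_j(A)$, and subtract $\tau_j$ times the corresponding identity for $W_j(B)$. By \eqref{eq:mode}, the terms $\E\,u\,\partial_jv$ cancel, and we obtain
\[
(1-\tau_j^2)\,|\E\,v\,\partial_ju|\le\E\big(|D^*W_j(A)|+|D^*W_j(B)|\big)|uv|+\E\,\zeta\big(|Du||v|+|u||Dv|\big).
\]
Take $u=f_t$ and $v=\partial_jg_t$. As $|f_t|\le2$ and $|Dg_t|\le t^{-1/2}$, the right-hand side is at most
\[
C_{J,\eps}\,t^{-1/2}+\E\,\zeta\big(|Df_t||Dg_t|+|f_t|\,\|D^2g_t\|_\HS\big).
\]
The first product in the expectation contributes $o(1)$ to the integral over $t$, as before. The second contributes at most
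\[
\|\zeta\|_4\,\Big\|\Big(\int_0^\infty f_t^2\,\frac{dt}t\Big)^{1/2}\Big\|_4\Big(\int_0^\infty t\,\E\|D^2g_t\|_\HS^2\,dt\Big)^{1/2}=o(1),
\]
by Lemma \ref{lem:OU} (3) and because $d(d-1)\int_0^\infty te^{-2dt}dt\le1/4$ for each degree $d$. Altogether,
\[
\Big|\int_0^{t_0}\mathcal D(f_t,g_t)\,dt\Big|\le C(1-\eps)^{J-1}+C_{J,\eps}\sqrt{t_0}+o(1),
\]
uniformly in $F,F',S$. Choose first $J$, then $t_0$, then $n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
The variance of $\E_XF_n(G\circ X_n)$ is the average over $X_n,X_n'$ of the covariances for the corresponding $S$-pairs. By Theorem \ref{thm:cor} (3), for large $n$ it is at most
\[
3\sqrt{\Var P_{t_0}F_n(G)}+\delta+\P\big(\|X_n\circ X_n'\|>(1-\eps)n\big).
\]
Let $n\to\infty$, and then $\eps,\delta\to0$. This proves \eqref{eq:conv}.

Under the joint law of $(\Theta,X_n)$, and also for the GOE, $\lambda_n^*-\lambda_n$ is of order $1/n$ in probability. So Lemma \ref{lem:ex} and the GOE limit theorem \cite{TW96} show that the conditional laws of $n^{2/3}(\lambda_n-2)$ converge weakly, in probability, to the Tracy--Widom law. The limit is continuous, which gives convergence in Kolmogorov distance.
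\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
We use two known facts about symmetric matrices $H$ with independent centered Gaussian entries whose variances are comparable to $1/n$ and have row sums $1$. Each holds with probability $1-O(n^{-p})$, for all fixed $\delta,p>0$.
\begin{itemize}
\item All unit eigenvectors satisfy $|u|_\infty^2\le n^{-1+\delta}$. This is a consequence of \cite[Th.\ 2.3]{EKYY13}.
\item For $n^{-1+\delta}\le r\le1$, the eigenvalues of $e^{-r/2}H+\sqrt{1-e^{-r}}G$ can be coupled with a GOE spectrum independent of $H$. Under this coupling the largest eigenvalues differ by at most $n^\delta/(nr)$, and the $k$-th gaps, for $k$ in the bulk, by at most $n^\delta/(n^2r)$ \cite[Th.\ 2.8, Cor.\ 3.3]{Bou22}.
\end{itemize}
Multiplying the matrix by a factor $1+O(1/n)$ does not affect our statistics asymptotically, so we may again replace $\Theta$ by $G$. Let $b=n^{2/3}$ at the edge and $b=n$ in the bulk. We may assume $a<1$. Put $\delta=a/30$, $t=n^{1+2\delta}/b^2$ and $m=\E F_n(G)$.

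Fix $X,X'$ such that $S=X\circ X'$ satisfies $\|S\|\le n^{1-a/8}$. By Markov's inequality, this excludes probability at most $n^{-a/2}$. Let $f(G)=F_n(G\circ X)$ and $f'(G)=F_n(G\circ X')$. In $P_tf$, the added noise contains an independent GOE component with variance factor $(1-e^{-2t})/K^2$. The rest of the matrix is a multiple of a matrix $H$ as above. The second fact, with $r$ of order $t$, gives $\|P_tf-m\|_2\to0$ uniformly in $X$.

Let $G_r$ be the Ornstein--Uhlenbeck process started at $G$. Then
\[
\E(f-P_tf)(f'-m)=\int_0^te^{-r}\,\E\langle Df(G_r),Df'(G)\rangle\,dr.
\]
The inner product is a sum of at most four terms $O(b^2/n)\,(u\circ v)^TS(u\circ v)$, where $u$ and $v$ are unit eigenvectors of $G_r\circ X$ and $G\circ X'$. Since $|u\circ v|\le|u|_\infty$, the first fact shows that the integral is $O(tb^2n^{-2+\delta}\|S\|)+o(1)=o(1)$. Hence $\E(f-m)(f'-m)\to0$. Averaging over $X,X'$ gives $\E(\E_Xf-m)^2\to0$.
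\end{proof}

\appendix
\section{Auxiliary tools}

\subsection{Cycle sums}
Let $C_j(A)=\sum A_{i_1i_2}\cdots A_{i_ji_1}$, where the sum runs over distinct indices $i_1,\ldots,i_j$.

\begin{lemma}\label{lem:cyc}
Let $j\in\{3,4\}$. For every $S$-pair, $\E C_j(A)C_j(B)=2j\tau_j+O(1/n)$. There are constants $a_{n,j}$ such that the truncation $F_{j,L}$ of $\sum_k(\lambda_k^*)^j-a_{n,j}$ to $[-L,L]$ satisfies $\limsup_n\|F_{j,L}(A)-C_j(A)\|_2\le C/L$.
\end{lemma}

\begin{proof}
Two cycles are correlated only if they have the same edges, and each cycle has $2j$ parametrizations. This gives the covariance. Hypercontractivity gives $\E C_j^4\le C$. So it suffices to show that $\sum_k(\lambda_k^*)^j-a_{n,j}-C_j\to0$ in probability.

The variables $\tr A$, $\tr A^2-n$, $\tr A^3$ and $\tr A^4-2n$ are bounded in probability. Expanding the standardization gives, up to terms tending to zero in probability,
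\[
\sum_k(\lambda_k^*)^3\approx\tr A^3-3\tr A,\qquad\sum_k(\lambda_k^*)^4\approx\tr A^4-4(\tr A^2-n).
\]
Put $r_i=\sum_kA_{ik}^2$. Sorting closed walks by their repeated vertices, we find, with errors tending to zero in $L^2$,
\[
\tr A^3\approx C_3+3\tr A,\qquad\tr A^4\approx C_4+2\sum_ir_i^2-\sum_{i,k}A_{ik}^4.
\]
Finally, $2\sum r_i^2=4\tr A^2-2n+2\sum(r_i-1)^2$, while $\sum(r_i-1)^2\to2$ and $\sum A_{ik}^4\to3$ in probability.
\end{proof}

\subsection{Noise sensitive statistics}

\begin{lemma}\label{lem:ex}
Let $\varphi\colon\R\to[-1,1]$ be Lipschitz with compact support, let $0<b_n\le n^2$, and let $k=k_n<n$. Then the sequences
\[
\varphi\big(n^{2/3}(\lambda_n^*-2)\big),\qquad\varphi\big(b_n(\lambda_{k+1}^*-\lambda_k^*)\big),\qquad\varphi\big(b_n\min_l(\lambda_{l+1}^*-\lambda_l^*)\big)
\]
are noise sensitive.
\end{lemma}

\begin{proof}
Let $F$ be one of these statistics. It suffices to prove $\|F_d\|_2\to0$ for each fixed $d\ge1$. The component $F_d$ is an invariant polynomial of degree at most $d$, hence a polynomial in $\tr A,\ldots,\tr A^d$. So $DF_d(A)$ lies in the span of $W_1(A),\ldots,W_d(A)$, in the notation of Section \ref{sec:proofs}. Let $\Pi$ denote the orthogonal projection onto this span. Then
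\[
d\|F_d\|_2^2=\E\langle DF,DF_d\rangle\le\sqrt d\,\|F_d\|_2\,\big(\E|\Pi DF|^2\big)^{1/2}.
\]
We have $|DF|\le C_\varphi n^2/\sigma$ and $\E\sigma^{-4}\le C$. So the event on which \eqref{eq:rig} fails is negligible. When \eqref{eq:rig} holds, the $W_j$ are almost orthonormal, and $|\Pi DF|\le C_d\max_{j\le d}|\partial_jF|$.

Now $\partial_j$ is the derivative along the flow $\dot\lambda_l=\sqrt2\,q_j(\lambda_l)/n$. This flow moves $\lambda_n^*$, and the logarithm of every standardized gap, at speed at most $C_j/n$. Thus $\partial_jF=O(n^{-1/3})$ in the first case and $\partial_jF=O(1/n)$ in the other two.
\end{proof}

\end{document}
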